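# Detecting a change of the long-range dependence or the self-similarity of a Gaussian process with the shortest possible delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian long memory process, or the noise of a fractional Brownian motion, changes its law at an unknown instant $\nu$. We find the shortest possible detection delay to first order, and we build one stopping rule that attains it without knowing either law. Its false alarm probability is at most $\alpha$ for every centered stationary Gaussian process. It is optimal for every stationary ergodic law after the change with finite variance, finite entropy rate and positive divergence rate $I$. When the Hurst exponent moves by $\Delta$, the optimal delay is $(\log\nu)/I$ if $\Delta<1/2$, and of order $\log\nu/\log\log\nu$ if $\Delta=1/2$. If $\Delta>1/2$, it is $\theta(\log\nu)^{1/(2\Delta)}$, where $\theta$ is an explicit non-degenerate random variable. Lorden's minimax problem is also solved to first order in the three cases.

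**Résumé.** *Détection au plus vite d'une rupture de la longue mémoire ou de l'autosimilarité d'un processus gaussien.* On détermine le plus petit retard de détection, et l'on construit une règle qui l'atteint sans connaître aucune des deux lois. Lorsque l'exposant de Hurst augmente de plus de $1/2$, ce retard change d'ordre de grandeur et reste aléatoire à la limite.

## Version française abrégée

Les ruptures du paramètre de mémoire ont surtout été étudiées sur un échantillon fixé, par minimisation d'un contraste ([11], [3], [2]) ou par des tests ([10], [6]). La méthode d'ondelettes de Bardet et Kammoun [3] ne couvre les mouvements browniens fractionnaires (FBM) que si les exposants diffèrent de moins de $1/2$. Une grande rupture y paraît donc plus difficile qu'une petite. On pose ici une question indépendante de toute méthode : combien d'observations du nouveau régime faut-il pour s'apercevoir du changement ?

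Pour des variables indépendantes, la réponse est due à Lorden [13]. Ses extensions ([9], [12]) supposent que le logarithme du rapport de vraisemblance se concentre autour d'une fonction déterministe, ce qui peut être faux ici.

On construit une règle d'arrêt qui apprend les deux lois et dont le retard est optimal (Theorem 1.1). Ce retard est calculé dans le Theorem 1.2, et le problème minimax de Lorden est traité dans le Theorem 1.3. La Proposition 1.4 couvre un nombre inconnu de ruptures. La section 2 applique ces résultats aux deux modèles de [3], et la section 3 contient les preuves.

## 1. Assumptions and main results

A series $(X_k)_{k\ge1}$ is observed sequentially. Up to an unknown instant $\nu$ it is a centered stationary Gaussian process $X^{(0)}$. Afterwards it follows another stationary process $Y$:
$$X_k=X^{(0)}_k\quad(k\le\nu),\qquad X_{\nu+k}=Y_k\quad(k\ge1).$$
The corresponding probability is $\mathbb P_\nu$, and $\mathbb P_\infty$ means that no change occurs. We write $x_{i:j}=(x_i,\dots,x_j)$ and $\int u=\frac1{2\pi}\int_{-\pi}^{\pi}u(\lambda)\,d\lambda$. A spectral density $f$ has autocovariances $r(h)=\int e^{ih\lambda}f$. The spectral density $f_0$ of $X^{(0)}$ satisfies the following assumption with $d=d_0$.

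**Assumption M($d$):** $f(\lambda)=|1-e^{i\lambda}|^{-2d}f^*(\lambda)$, where $|d|<1/2$ and $f^*$ is even, continuous and positive on $[-\pi,\pi]$.

This covers causal invertible FARIMA processes, and the increments of a fractional Brownian motion (FBM) with exponent $H=d+1/2$. Put $\sigma_0^2=\exp\int\log f_0$. Let $a(z)=\sum_{j\ge0}a_jz^j$ be the whitening filter of $X^{(0)}$, that is, the outer function with $|a|^2=1/f_0$ on the unit circle and $a_0=1/\sigma_0$.

**Assumption C:** $Y$ is ergodic with finite variance, $Y_{1:n}$ has a density $p_n$, and the entropy rate $\mathsf h=-\lim_n n^{-1}\mathbb E\log p_n(Y_{1:n})$ is finite. With $\mu$ defined by $\mathbb EY_0Y_h=\int e^{ih\lambda}d\mu(\lambda)$,
$$c:=\mathsf h-\tfrac12\log(2\pi\sigma_0^2),\qquad I:=\tfrac12\int\frac{d\mu}{f_0}-c\ \in\ (0,\infty].$$

Assumption C holds for every centered Gaussian $Y$ with a spectral density $f_1\ne f_0$ such that $\log f_1$ is integrable. In that case
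$$I=\frac12\int\Big(\frac{f_1}{f_0}-1-\log\frac{f_1}{f_0}\Big).\tag{1}$$

The optimal delay is described by the energy of the new regime seen through the old filter, and by a first passage time:
$$\mathcal E_n:=\sum_{k=1}^n\Big(\sum_{j=0}^{k-1}a_jY_{k-j}\Big)^2,\qquad \mathcal T(b):=\inf\big\{n\ge1:\ \tfrac12\mathcal E_n-cn\ge b\big\}.$$

We now define a rule that depends only on a level $\alpha\in(0,1)$.

- **A density for the new regime.** Let $F_1,F_2,\dots$ list the finite rational combinations of indicators of half-open rational boxes of $\mathbb R^{p+1}$, for all $p\ge0$. With $\varphi$ the standard normal density, put
$$q_F(y\mid x)=\frac{\varphi(y)e^{F(x,y)}}{\int_{\mathbb R}\varphi(u)e^{F(x,u)}du}\qquad(x\in\mathbb R^p).$$
Then put $q_F(y_{1:n})=\prod_{k\le n}q_F(y_k\mid y_{k-p:k-1})$, with $y_i=0$ for $i\le0$, and $q=\sum_{i\ge1}2^{-i}q_{F_i}$.

- **A confidence set for the old regime.** For $k\ge48$, let $M$ be the power of two such that $3M\le k<6M$. Put $L=\lceil e^{\sqrt{\log M}}\rceil$ and $w=C_0L/\alpha$, where $C_0$ is an absolute constant fixed in the proof. Define
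$$\widehat r(h)=\frac1M\sum_{i=1}^MX_iX_{i+h},\qquad \widehat s^{\,2}=\frac1M\sum_{h=0}^{2M-1}\widehat r(h)^2 .$$
Let $\mathcal B_M$ be the set of symmetric Toeplitz matrices of size $2L$ whose entry at each lag $h$ is within $w^4\widehat s$ of $\widehat r(h)$.

- **The alarm.** Let $p_\Gamma$ denote centered Gaussian densities with covariance read from $\Gamma$. For $1\le n\le L$, put
$$\widehat\Lambda_{k,n}=\inf_{\Gamma\in\mathcal B_M}\log\frac{q(X_{k+1:k+n})}{p_\Gamma(X_{k+1:k+n}\mid X_{k-L+1:k})},\qquad \widehat T=\inf\big\{k+n:\ \widehat\Lambda_{k,n}\ge\log(wML)\big\}.$$
By convention $\widehat\Lambda_{k,n}=-\infty$ if some matrix of $\mathcal B_M$ is not positive definite.

**Theorem 1.1.**

*(i) If $X$ is any centered stationary Gaussian process, then $\mathbb P(\widehat T<\infty)\le\alpha$.*

*(ii) Under Assumptions M($d_0$) and C, whatever the joint law of $X^{(0)}$ and $Y$, for all $\varepsilon\in(0,1)$,*
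$$\mathbb P_\nu\Big(\widehat T\le\nu+\mathcal T\big((1+\varepsilon)\log\nu\big)\Big)\underset{\nu\to\infty}{\longrightarrow}1.$$
*The level may depend on $\nu$, provided that $\log(1/\alpha)=o(\log\nu)$.*

*(iii) Suppose also that $X^{(0)}$ and $Y$ are independent. Let $T$ be any stopping time, possibly designed with knowledge of both laws. There is a set $\mathcal N$ of integers of density one such that, for all $\varepsilon\in(0,1)$,*
$$\mathbb P_\nu\Big(\nu<T<\nu+\mathcal T\big((1-\varepsilon)\log\nu\big)\Big)\underset{\nu\to\infty,\ \nu\in\mathcal N}{\longrightarrow}0.$$

Thus $\widehat T$ is optimal along the observed path, and ignorance of the two laws costs nothing to first order.

**Remark 1.** The set $\mathcal N$ is needed because a rule may favour a sparse set of instants. A restriction on the joint law is needed in (iii) because $Y$ could otherwise be a function of the past. The constant $C_0$ is not optimized, and no claim is made about moderate sample sizes.

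**Remark 2.** The ingredients of the rule have predecessors. The density $q$ is a universal density in the sense of B. Ryabko [15], and universal codes were used for change detection in [8]. The infimum over null laws follows [17], and its restriction to a confidence set follows [5]. For independent observations with both laws unknown, see Saha and Ramdas [16].

It remains to compute $\mathcal T(b)$. When $Y$ is centered Gaussian and $f_1$ satisfies M($d_1$), put
$$\Delta=d_1-d_0,\qquad\kappa=f_1^*(0)/f_0^*(0).$$
By (1), $I<\infty$ if and only if $\Delta<1/2$. For $\Delta>1/2$ we have $d_0<0<d_1$, and we define
$$Q=\int_0^1Z(s)^2ds,\qquad Z(s)=\frac1{\Gamma(-d_0)}\int_0^s(s-u)^{-d_0-1}\,dB(u).$$
Here $B$ is the FBM with exponent $d_1+1/2$, normalized by $\operatorname{Var}\int u\,dB=\frac1{2\pi}\int_{\mathbb R}|\widehat u(\xi)|^2|\xi|^{-2d_1}d\xi$.

**Theorem 1.2.** *Under Assumptions M($d_0$) and C, $\mathcal T(b)/b\to1/I$ in probability as $b\to\infty$. Moreover $\mathcal T(b)/v(b)\to\theta$ in law in the following three cases.*

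| Case | $v(b)$ | $\theta$ |
|---|---|---|
| (a) $I<\infty$ | $b$ | $1/I$ |
| (b) $Y$ centered Gaussian, M($d_1$), $\Delta=1/2$ | $b/\log b$ | $2\pi/\kappa$ |
| (c) $Y$ centered Gaussian, M($d_1$), $\Delta>1/2$ | $b^{1/(2\Delta)}$ | $\big(2/(\kappa Q)\big)^{1/(2\Delta)}$ |

*In case (c), the law of $\theta$ has no atom.*

For independent regimes, the event $\{T>\nu\}$ is independent of $\mathcal T$. Since $v$ is regularly varying, Theorems 1.1 and 1.2 give the following. For every $T$ with $\mathbb P_\infty(T=\infty)>0$ and every continuity point $x$ of the law of $\theta$,
$$\limsup_{\nu\in\mathcal N}\mathbb P_\nu\Big(\frac{T-\nu}{v(\log\nu)}\le x\,\Big|\,T>\nu\Big)\le\mathbb P(\theta\le x)\le\liminf_{\nu\to\infty}\mathbb P_\nu\Big(\frac{\widehat T-\nu}{v(\log\nu)}\le x\,\Big|\,\widehat T>\nu\Big).\tag{2}$$

The same quantities govern the classical minimax problem. There both laws are known, and $X_k=X_k^{(0)}$ is also observed for $k\le0$. With $\mathcal F_k=\sigma(X_i,\ i\le k)$, Lorden's worst-case delay of a stopping time $T$ is
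$$\mathcal W(T)=\sup_{\nu\ge0}\ \operatorname*{ess\,sup}\ \mathbb E_\nu\big[(T-\nu)^+\mid\mathcal F_\nu\big].$$

**Theorem 1.3.** *Let $Y$ be centered Gaussian with a spectral density, and independent of $X^{(0)}$. In each case of Theorem 1.2, $\mathbb E\theta<\infty$ and*
$$\inf\big\{\mathcal W(T):\ \mathbb E_\infty T\ge\gamma\big\}\ \sim\ \mathbb E\theta\cdot v(\log\gamma)\qquad(\gamma\to\infty).$$
*The CUSUM rule based on the exact likelihood ratios attains this equivalent.*

**Remark 3.** For independent data, the equivalent $(\log\gamma)/I$ is Lorden's theorem [13]. Lai [9] extended it to dependent data whose log-likelihood ratio concentrates uniformly in the past, and [12] allows a nonlinear deterministic growth. The change of measure used below is Lai's. His uniform hypothesis fails here as soon as $f_0$ is not constant, since an atypical past can make the likelihood ratio arbitrarily large. In case (c) there is no concentration at all. The recent work [18] on sequential detection for FBM treats the appearance of a drift at fixed $H$. We know of no earlier optimal delay for a change of $H$.

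Finally, consider the model of [3] with an unknown number $m$ of changes. Let $k_j=[N\tau_j^*]$ with $0=\tau_0^*<\dots<\tau_{m+1}^*=1$, and $X_k=X^{(j)}_{k-k_j}$ for $k_j<k\le k_{j+1}$. Each $X^{(j)}$ is centered stationary Gaussian with a density $f_j$ satisfying M($d_j$), and $f_j\ne f_{j-1}$. Their joint law is arbitrary. Let $\mathcal T_j$ be the passage time associated with $(X^{(j-1)},X^{(j)})$.

Put $s_0=0$ and $s_i=[e^{\sqrt i}]$ for $i\ge1$. Copy number $i$ of the rule is $\widehat T$ applied to $(X_k)_{k>s_i}$ at level $\alpha/(2(i+1)^2)$. Start with copy $0$. After an alarm at time $t$, switch to the first copy with $s_i\ge t$. Let $\widehat k_1<\dots<\widehat k_{\widehat m}$ be the alarms up to time $N$.

**Proposition 1.4.** *For all $\varepsilon\in(0,1)$, with probability at least $1-\alpha-o(1)$ as $N\to\infty$, one has $\widehat m=m$ and*
$$0<\widehat k_j-k_j\le\mathcal T_j\big((1+\varepsilon)\log N\big)\qquad(1\le j\le m).$$

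## 2. Applications

### 2.1. Piecewise long memory Gaussian processes

Let $f_j(\lambda)=|\lambda|^{-D_j}f_j^*(\lambda)$, with $D_j\in(0,1)$ and $f_j^*$ continuous and positive. No expansion of $f_j^*$ at $0$ is required. Assumption M($D_j/2$) holds, and the rate $I_j$ given by (1) for the pair $(f_{j-1},f_j)$ is finite.

**Corollary 2.1.** *With probability at least $1-\alpha-o(1)$, one has $\widehat m=m$ and $0<\widehat k_j-k_j\le(1+\varepsilon)I_j^{-1}\log N$ for all $j$. For one change between independent regimes, the constant $I_1^{-1}$ is optimal in the sense of (2) and of Theorem 1.3.*

The fractions $\tau_j^*$ are thus estimated on line with error $O(N^{-1}\log N)$. The semi-parametric bounds of [3] and [2] are at best of order $N^{-2/5}$. The logarithm is due to the sequential constraint, since retrospective parametric estimators reach $N^{-1}$ [11].

For FARIMA$(0,d,0)$ regimes with equal innovation variances,
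$$I=\frac12\Big(\frac{\Gamma(1-2\Delta)}{\Gamma(1-\Delta)^2}-1\Big).$$
The change from $d=0.1$ to $d=0.4$ simulated in [3] has an optimal delay of about $6.3\log\nu$. The reverse change needs about $18.3\log\nu$.

### 2.2. Piecewise fractional Brownian motions

Let two FBM with exponents $H_0\ne H_1$, and variances $\varsigma_0^2,\varsigma_1^2$ at time $1$, be glued continuously at $\nu$. The rule is applied to the increments. Their spectral densities are
$$f_j(\lambda)=\varsigma_j^2\,\Gamma(2H_j+1)\sin(\pi H_j)\,|1-e^{i\lambda}|^2\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-2H_j-1}.$$
Hence M($H_j-1/2$) holds, with
$$\Delta=H_1-H_0,\qquad\kappa=\frac{\varsigma_1^2\,\Gamma(2H_1+1)\sin(\pi H_1)}{\varsigma_0^2\,\Gamma(2H_0+1)\sin(\pi H_0)}.$$

**Corollary 2.2.** *For independent pieces, the optimal delay in the sense of (2) is attained by $\widehat T$ and equals*
$$\frac{\log\nu}{I}\ \text{ if }\Delta<\tfrac12,\qquad\frac{2\pi}{\kappa}\,\frac{\log\nu}{\log\log\nu}\ \text{ if }\Delta=\tfrac12,\qquad\Big(\frac{2\log\nu}{\kappa Q}\Big)^{1/(2\Delta)}\ \text{ if }\Delta>\tfrac12.$$
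*Proposition 1.4 applies to any number of pieces, with no restriction on their exponents.*

**Remark 4.** The condition $\max_jH_j-\min_jH_j<1/2$ of [3] comes from the choice of wavelet scales. The value $1/2$ turns out to be critical for the problem itself, for another reason and in the opposite direction. Beyond it, a rise of $H$ is seen after $o(\log\nu)$ observations. A fall of $H$, however large, always needs a multiple of $\log\nu$.

## 3. Proofs

The letter $C$ denotes constants that may change from line to line, and $\preceq$ is the order of symmetric matrices. We use three published results.

- **Anderson [1].** If $G$ is a centered Gaussian vector and $x$ is deterministic, then $\mathbb P(\|G+x\|\le t)\le\mathbb P(\|G\|\le t)$.
- **Carbery and Wright [7].** If $R\not\equiv0$ is a polynomial of degree at most $4$ in a Gaussian vector, then $\mathbb P(|R|\le t\,\mathbb E|R|)\le Ct^{1/4}$, with $C$ absolute.
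- **Barron [4].** Under Assumption C, $R_n:=\log p_n(Y_{1:n})+n\mathsf h=o(n)$ almost surely.

### 3.1. The effect of the past

For a spectral density $f$ with $\log f$ integrable, let $V_{n,L}(f)$ be the conditional covariance of $n$ consecutive values given the preceding $L\le\infty$ values. Put $V_n=V_{n,\infty}$. Since $y'V_{n,L}(f)y$ is a minimal prediction variance, $V_{n,L}(f)$ increases with $f$ and decreases with $L$.

Let $A_n(f)$ be the lower triangular Toeplitz matrix of the whitening filter of $f$. The Wold representation gives $V_n(f)^{-1}=A_n(f)'A_n(f)$. Put $\mathcal E_n(f)=\|A_n(f)Y_{1:n}\|^2$. The argument $f$ is omitted when $f=f_0$.

Fix $\eta>0$. By the Weierstrass and Fejér–Riesz theorems, there is a real polynomial $P$, with $P(0)>0$ and no zero in the closed unit disc, such that
$$\tilde a(z)=(1-z)^{d_0}P(z),\qquad g=|\tilde a|^{-2},\qquad e^{-\eta}g\le f_0\le e^{\eta}g.$$
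Consequently
$$e^{-\eta}V_{n,L}(g)\preceq V_{n,L}\preceq e^{\eta}V_{n,L}(g),\qquad e^{-\eta}\mathcal E_n(g)\le\mathcal E_n\le e^{\eta}\mathcal E_n(g).\tag{3}$$

Write $\tilde a_{[k]}(\lambda)=\sum_{j<k}\tilde a_je^{ij\lambda}$. If $d_0\neq0$, the coefficients of $(1-z)^{d_0}$ are monotone for $j\ge1$ and equivalent to $j^{-d_0-1}/\Gamma(-d_0)$. Summation by parts and direct summation give, for $0<|\lambda|\le\pi$,
$$|\tilde a-\tilde a_{[k]}|\le Ck^{-d_0-1}|\lambda|^{-1},\qquad\begin{cases}|\tilde a-\tilde a_{[k]}|\le Ck^{-d_0}&\text{if }d_0\ge0,\\ |\tilde a_{[k]}|\le C\min(k^{-d_0},|\lambda|^{d_0})&\text{if }d_0<0.\end{cases}\tag{4}$$
If $d_0=0$, then $\tilde a_{[k]}=\tilde a$ for large $k$. Splitting the integral at $|\lambda|=1/k$, we get $\int|\tilde a-\tilde a_{[k]}|^2g\le C/k$. Therefore
$$\int|\tilde a_{[k]}|^2g\le1+Ck^{-1/2}.\tag{5}$$

Let $\zeta_{n,L}$ be the conditional expectation of $X^{(0)}_{\nu+1:\nu+n}$ given $X^{(0)}_{\nu-L+1:\nu}$, and put $U_{n,L}=\zeta_{n,L}'V_{n,L}^{-1}\zeta_{n,L}$.

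**Lemma 3.1.** *The variable $U_{n,L}$ is nondecreasing in $n$, and $\sup_{L\le\infty}\mathbb EU_{n,L}=o(n)$. If $n/\sqrt L\to0$, then $V_n\preceq V_{n,L}\preceq(1+o(1))V_n$.*

*Proof.* The form $\zeta'V^{-1}\zeta$ decreases when one passes to a subvector and the corresponding principal submatrix. This gives the monotonicity.

Let $\Gamma_n$ be the covariance matrix of $X^{(0)}_{1:n}$. The covariance of $\zeta_{n,L}$ is $\Gamma_n-V_{n,L}$. By (3) and (5),
$$\mathbb EU_{n,L}\le\operatorname{tr}(V_n^{-1}\Gamma_n)-n\le e^{2\eta}\sum_{k\le n}\int|\tilde a_{[k]}|^2g-n\le(e^{2\eta}-1)n+C\sqrt n .$$
As $\eta$ is arbitrary, the second claim follows.

Next, $\det V_{n,L}(g)$ is a product of $n$ one-step prediction variances, each based on at least $L$ values. By (5), each is at most $\tilde a_0^{-2}(1+CL^{-1/2})$. Also $\det V_n(g)=\tilde a_0^{-2n}$. So the eigenvalues of $V_n(g)^{-1}V_{n,L}(g)$ are at least $1$, with product at most $e^{Cn/\sqrt L}$. Conclude by (3). ∎

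### 3.2. Proof of Theorem 1.2

Put $e_k=\sum_{j<k}\tilde a_jY_{k-j}$, so that $\mathcal E_n(g)=\sum_{k\le n}e_k^2$.

**The general statement and case (a).** Suppose first that $\int d\mu/f_0<\infty$. By (4), $\int|\tilde a-\tilde a_{[k]}|^2d\mu\to0$. For $d_0\ge0$ this follows from uniform convergence. For $d_0<0$ it follows from dominated convergence, because then $\mu(\{0\})=0$.

Hence $\bar e_k=\sum_{j\ge0}\tilde a_jY_{k-j}$ converges in $\mathbb L^2$ and defines a stationary ergodic sequence, and $\mathbb E(e_k-\bar e_k)^2\to0$. The ergodic theorem gives $\mathcal E_n(g)/n\to\int d\mu/g$ in probability. By (3),
$$\mathcal E_n/n\to\int d\mu/f_0\quad\text{in probability.}\tag{6}$$

If this integral is infinite, then $d_0<0$. For $t>0$ the density $f_0+t$ satisfies M($0$), and $\mathcal E_n\ge\mathcal E_n(f_0+t)$. Letting $t\to0$ shows that (6) still holds.

Since $\mathcal E_n$ is nondecreasing, a finite limit in (6) is attained uniformly: for each $K$,
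$$\max_{n\le Kb}\big|\tfrac12\mathcal E_n-cn-In\big|=o_P(b).$$
Thus $\mathcal T(b)/b\to1/I$, whether $I$ is finite or not.

In cases (b) and (c), put $\kappa_g=f_1^*(0)P(1)^2$, which lies in $[e^{-\eta}\kappa,e^\eta\kappa]$.

**Case (b).** Let $(e_k')$ be obtained from $Y$ by the stationary filter $\tilde a\,\mathbf 1_{|\lambda|>1/n}$. By (4) and $\Delta=1/2$,
$$\int\mathbf 1_{|\lambda|\le1/k}|\tilde a_{[k]}|^2f_1+\int\mathbf 1_{|\lambda|>1/k}|\tilde a-\tilde a_{[k]}|^2f_1\le C.$$
Moreover $|\tilde a|^2f_1\sim\kappa_g/|\lambda|$ at $0$. So $\mathbb E(e_k-e_k')^2\le C+C\log(n/k)$, and the sum of these terms over $k\le n$ is $O(n)$.

The sum $\sum_{k\le n}e_k'^2$ has mean equivalent to $(\kappa_g/\pi)\,n\log n$. Its variance is at most $2n\int\mathbf 1_{|\lambda|>1/n}|\tilde a|^4f_1^2\le Cn^2$. With (3), we obtain
$$\mathcal E_n/(n\log n)\to\kappa/\pi\quad\text{in probability.}\tag{7}$$

**Case (c).** Limits of truncated fractional filters are classical (see [14]). We give a direct argument for the one needed here.

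Let $W$ be a Hermitian Gaussian white noise on $\mathbb R$ with control measure $d\xi/2\pi$. Rescale the spectral representation of $Y$ by $\lambda=\xi/n$. The process $(n^{1/2-\Delta}e_{\lceil ns\rceil})_{0<s\le1}$ then has the law of $\int_{\mathbb R}K_n(s,\xi)W(d\xi)$, where, with $k=\lceil ns\rceil$,
$$K_n(s,\xi)=e^{-ik\xi/n}\cdot n^{d_0}\tilde a_{[k]}(\xi/n)\cdot n^{-d_1}\sqrt{f_1(\xi/n)}\ \mathbf 1_{|\xi|\le\pi n}.$$
Since $\tilde a_j\sim P(1)j^{-d_0-1}/\Gamma(-d_0)$, Riemann sums give, for $\xi\ne0$,
$$K_n(s,\xi)\longrightarrow\sqrt{\kappa_g}\,\frac{|\xi|^{-d_1}}{\Gamma(-d_0)}\int_0^s(s-u)^{-d_0-1}e^{-iu\xi}du .$$
This is the spectral kernel of $\sqrt{\kappa_g}\,Z(s)$.

By (4), $|K_n|\le C|\xi|^{-d_1}\min(1,|\xi|^{d_0})$. This bound is square integrable because $2d_1<1<2\Delta$. So the kernels converge in $\mathbb L^2(ds\,d\xi)$, and $n^{-2\Delta}\mathcal E_n(g)\to\kappa_gQ$ in law. By (3),
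$$n^{-2\Delta}\mathcal E_n\to\kappa Q\quad\text{in law.}\tag{8}$$
The variable $Q$ is a nonzero weighted sum of independent $\chi^2(1)$ variables, so it has no atom.

**Conclusion in cases (b) and (c).** Here $v(b)=o(b)$. For $n=[xv(b)]$ we therefore have
$$\max_{k\le n}\big(\tfrac12\mathcal E_k-ck\big)=\tfrac12\mathcal E_n+o(b).$$
The event $\{\mathcal T(b)\le n\}$ says that this maximum reaches $b$. The limit laws follow from (7) and (8). ∎

From now on, fix $K$ such that $\mathbb P(\mathcal T(2b)\le Kb)\to1$, and put $n_b=\lceil Kb\rceil$.

### 3.3. Proof of Theorem 1.1

**Proof of (i).** Let $r$ be the autocovariance of $X$, which we may assume nonzero. The Gaussian fourth moment formula gives
$$\operatorname{Var}\widehat r(h)\le\frac2M\sum_{|u|<M+h}r(u)^2.\tag{9}$$
Put $s^2=\mathbb E\widehat s^{\,2}$. Then $s^2\ge M^{-1}\sum_{h=0}^{2M-1}r(h)^2$. As $2L\le M$, we get $\operatorname{Var}\widehat r(h)\le4s^2$ for $h<2L$.

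Let $\Gamma_0$ be the true covariance matrix of size $2L$. Apply Chebyshev's inequality to $\widehat r(h)$, and the Carbery–Wright inequality to $\widehat s^{\,2}$:
$$\mathbb P(\Gamma_0\notin\mathcal B_M)\le\mathbb P\Big(\max_{h<2L}|\widehat r(h)-r(h)|>w^2s\Big)+\mathbb P\big(\widehat s^{\,2}<s^2/w^4\big)\le\frac{8L}{w^4}+\frac Cw\le\frac{C}{w}.$$

Suppose that $\Gamma_0\in\mathcal B_M$. If $\Gamma_0$ is singular, no alarm comes from this $M$. Otherwise $e^{\widehat\Lambda_{k,n}}$ is at most the ratio $q/p_{\Gamma_0}$, whose expectation is $1$. There are $3ML$ pairs $(k,n)$ attached to $M$. By Markov's inequality, one of these ratios reaches $wML$ with probability at most $3/w$.

Summing over the powers of two,
$$\mathbb P(\widehat T<\infty)\le\frac{C\alpha}{C_0}\sum_{j\ge4}e^{-\sqrt{j\log2}},$$
with $C$ absolute. This is at most $\alpha$ for a suitable absolute $C_0\geq1$. ∎

**Lemma 3.2.** *Almost surely, $\liminf_n n^{-1}\log q(Y_{1:n})\ge-\mathsf h$.*

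*Proof.* By the ergodic theorem, $n^{-1}\log q_F(Y_{1:n})$ tends to $\ell(F):=\mathbb E\log q_F(Y_{p+1}\mid Y_{1:p})$. It suffices to show that $\sup_i\ell(F_i)\ge-\mathsf h$.

Let $\rho(x,y)\varphi(y)$ be the conditional density of $Y_{p+1}$ given $Y_{1:p}=x$. Its conditional entropy $\mathsf h_p$ decreases to $\mathsf h$, and $\log\rho(Y_{1:p},Y_{p+1})$ is integrable. Let $F$ be $\log\rho$ truncated to $[-t,t]$, with $t$ an integer. Then $\int_{\mathbb R}\varphi(u)e^{F(x,u)}du\le1+e^{-t}$, so that $\liminf_{t\to\infty}\ell(F)\ge-\mathsf h_p$.

On $\{|F|\le t\}$, the map $\ell$ is continuous for the $\mathbb L^1$ norm of the sum of two measures: the law of $Y_{1:p+1}$, and the law of $Y_{1:p}$ times $\varphi(y)dy$. The $F_i$ bounded by $t$ are dense in that set. ∎

**Proof of (ii).** Take $k=\nu$ and $b=\log\nu$. Then $L$ and $w$ are $M^{o(1)}$, the threshold is $(1+o(1))b$, and $n_b/\sqrt L\to0$.

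We first replace $\mathcal B_M$ by $\Gamma_0$. We have $f_0\in\mathbb L^p$ for some $p\in(1,2]$. By the Hausdorff–Young and Hölder inequalities, $M^{-1}\sum_{|u|<3M}r(u)^2=O(M^{-4\delta})$ for some $\delta>0$. By (9),
$$\mathbb E\widehat s^{\,2}=O(M^{-4\delta}),\qquad\mathbb E\max_{h<2L}(\widehat r(h)-r(h))^2=O(LM^{-4\delta}).$$
So, with probability tending to $1$, every $\Gamma\in\mathcal B_M$ is within $M^{-\delta}$ of $\Gamma_0$ in operator norm.

Since $f_0\ge|1-e^{i\lambda}|^2/C$, the eigenvalues of $\Gamma_0$ are at least $L^{-2}/C$. Thus all these $\Gamma$ are positive definite. Replacing $\Gamma$ by $\Gamma_0$ changes the log-densities of $X_{\nu-L+1:\nu+n}$ and $X_{\nu-L+1:\nu}$ by at most
$$CM^{-\delta}L^4\big(1+\|X_{\nu-L+1:\nu+L}\|^2\big)=o_P(1).$$

Under $\Gamma_0$, the conditional density in $\widehat\Lambda_{\nu,n}$ has mean $\zeta_{n,L}$ and covariance $V_{n,L}$, with $\det V_{n,L}\ge\sigma_0^{2n}$. Lemmas 3.1 and 3.2 and the triangle inequality give, uniformly in $n\le n_b$,
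$$\widehat\Lambda_{\nu,n}\ge\tfrac12\Big((1-o(1))\sqrt{\mathcal E_n}-\sqrt{U_{n_b,L}}\Big)_+^2-cn-o_P(b),\qquad U_{n_b,L}=o_P(b).$$
Each estimate used so far involves only the marginal laws of $X^{(0)}$ and $Y$.

Take $n=\mathcal T((1+\varepsilon)b)$, which is at most $n_b$ with probability tending to $1$. Then $\mathcal E_n\ge x_n:=2cn+2(1+\varepsilon)b$, and $|x_n|\le Cb$. The first term of the lower bound increases with $\mathcal E_n$, so it is at least $x_n/2-o_P(b)$. Hence $\widehat\Lambda_{\nu,n}\ge(1+\varepsilon)b-o_P(b)$, which exceeds the threshold with probability tending to $1$. ∎

For the lower bounds, the regimes are independent and we reveal $X^{(0)}_k$ for $k\le0$, which only enlarges the class of stopping times. The log-likelihood ratio of $\mathbb P_\nu$ to $\mathbb P_\infty$ on $\mathcal F_{\nu+n}$ is, under $\mathbb P_\nu$,
$$\Lambda_{\nu,n}=\tfrac12\|A_n(Y_{1:n}-\zeta_{n,\infty})\|^2-cn+R_n.\tag{10}$$

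**Lemma 3.3.** *Let $b\to\infty$. Let $\nu$, a stopping time $T$ and an event $G\in\mathcal F_\nu$ of positive probability depend on $b$. Suppose that $U_{n_b,\infty}=o_P(b)$ conditionally on $G$, and that*
$$\mathbb P_\infty(\nu<T\le\nu+n_b\mid G)\le e^{-b+o(b)}.$$
*Then $\mathbb P_\nu\big(\nu<T<\nu+\mathcal T((1-\varepsilon)b)\mid G\big)\to0$ for all $\varepsilon\in(0,1)$.*

*Proof.* Conditioning on $G$ does not change the law of $Y$. With probability tending to $1$, $\mathcal T((1-\varepsilon)b)\le n_b$. On this event, for $n<\mathcal T((1-\varepsilon)b)$, we have $\frac12\mathcal E_n-cn<(1-\varepsilon)b$, and in particular $\mathcal E_n\le Cb$.

Moreover $\|A_n(Y_{1:n}-\zeta_{n,\infty})\|\le\sqrt{\mathcal E_n}+\sqrt{U_{n_b,\infty}}$. By (10) and Barron's theorem, $\Lambda_{\nu,n}\le(1-\varepsilon)b+o_P(b)$ uniformly over these $n$. Finally, by change of measure,
$$\mathbb P_\nu\big(\nu<T\le\nu+n_b,\ \Lambda_{\nu,T-\nu}\le(1-\tfrac\varepsilon2)b\ \big|\ G\big)\le e^{(1-\varepsilon/2)b}\,\mathbb P_\infty(\nu<T\le\nu+n_b\mid G)\to0.\quad∎$$

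**Proof of (iii).** Put $b=\log\nu$, and let $\mathcal N$ be the set of $\nu$ such that $\mathbb P_\infty(\nu<T\le\nu+n_b)\le b^2/\nu$. The sum of these probabilities over $J\le\nu<2J$ is at most $C\log J$. So at most $CJ/\log J$ integers of this range lie outside $\mathcal N$, and $\mathcal N$ has density one. Apply Lemmas 3.1 and 3.3, with $G$ the whole space. ∎

### 3.4. Proof of Theorem 1.3

Put $b=\log\gamma$ and $v=v(b)$. Let $\phi=\sum_k\phi_kz^k$ be the outer function with $|\phi|^2=f_1/f_0$ and $\phi_0>0$. Its lower triangular Toeplitz matrix is $\Phi_\ell=A_\ell(f_0)A_\ell(f_1)^{-1}$. Put
$$\beta_\ell=\operatorname{tr}(\Phi_\ell'\Phi_\ell)=\sum_{k<\ell}(\ell-k)\phi_k^2 .$$

**Lemma 3.4.** *For integers $j,\ell\ge1$ and $0<t<1$, one has $\mathbb P\big(\mathcal E_{j\ell}\le(1-t)j\beta_\ell\big)\le e^{-t^2j/4}$.*

*Proof.* Cut $A_{j\ell}Y_{1:j\ell}$ into $j$ blocks of length $\ell$. Each block equals $\Phi_\ell\xi+x$, where $\xi$ is the standard normal vector of the innovations of $Y$ in that block, and $x$ depends on earlier innovations only. By Anderson's inequality, for $u>0$,
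$$\mathbb E\big[e^{-u\|\Phi_\ell\xi+x\|^2}\mid x\big]\le\det(\mathrm{Id}+2u\Phi_\ell'\Phi_\ell)^{-1/2}\le e^{-u\beta_\ell+u^2\beta_\ell^2}.$$
The same bound holds conditionally on all earlier innovations. Iterate over the blocks, and apply Markov's inequality with $u\beta_\ell=t/2$. ∎

**Upper bound.** Let $T$ be the first $t\geq1$ such that $\max_{0\le k<t}\Lambda_{k,t-k}\ge b$. Under $\mathbb P_\infty$, the process $\sum_{0\le k<t}e^{\Lambda_{k,t-k}}-t$ is a centered martingale. Optional stopping gives $\mathbb E_\infty T\ge\gamma$.

Fix $0<\eta<I$. By (10) and Anderson's inequality, whatever the past,
$$\mathbb P_\nu(T>\nu+n\mid\mathcal F_\nu)\le u_n+\mathbb P(R_n<-\eta n),\qquad u_n:=\mathbb P\big(\tfrac12\mathcal E_n\le b+(c+\eta)n\big).$$
For Gaussian $Y$, Szegő's theorem shows that $R_n$ is $\frac12(n-\chi^2(n))$ plus a deterministic $o(n)$. So $\sum_n\mathbb P(R_n<-\eta n)<\infty$, and $\mathcal W(T)\le C+\sum_nu_n$.

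By (6), (7) and (8), for almost every $x>0$, the term $u_{[xv]}$ tends to $\mathbf 1_{x(I-\eta)<1}$ in case (a), and to $\mathbb P(\theta>x)$ in cases (b) and (c). We check that, for $b$ large, it is dominated by $Ce^{-x/C}$.

- In case (a), $\beta_\ell/\ell\to\int f_1/f_0=2(I+c)$. Fix $\ell$ and $t$ such that $(1-t)\beta_\ell/(2\ell)>c+\eta$. Lemma 3.4 gives $u_n\le Ce^{-n/C}$ for $n\ge Cb$.

- In cases (b) and (c), $(1-z)^{-\Delta}/\phi$ is analytic and bounded in the disc, so its Toeplitz matrices have bounded norms. The coefficients of $(1-z)^{-\Delta}$ are equivalent to $k^{\Delta-1}/\Gamma(\Delta)$. Therefore $\beta_\ell\ge C^{-1}\sum_{1\le k<\ell}(\ell-k)k^{2\Delta-2}$. For $\ell=\lceil v\rceil$ this gives $\beta_\ell\ge b/C$, while $\ell=o(b)$. Lemma 3.4 with $t=1/2$ gives $u_n\le e^{-j/16}$, where $j=[n/\ell]$, as soon as $j\ge C$.

Dominated convergence, followed by $\eta\to0$, gives $\mathbb E\theta<\infty$ and $\limsup\mathcal W(T)/v\le\mathbb E\theta$.

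**Lower bound.** Let $\mathbb E_\infty T\ge\gamma$ and $n=n_b$. We must find an instant at which false alarms are rare and the past is also typical.

Write $U^{(\nu)}$ for $U_{n,\infty}$ computed at time $\nu$. Put $\omega=1+\mathbb EU^{(\nu)}$, which is $o(b)$ by Lemma 3.1. Call $\nu$ *good* if $U^{(\nu)}\le8\omega$.

Under $\mathbb P_\infty$, we have $U^{(\nu)}=\|A_nX_{\nu+1:\nu+n}-\xi_{\nu+1:\nu+n}\|^2$, where $\xi$ now denotes the standardized innovations of $X^{(0)}$. By (3), $\|A_n\|^2\le Cn$. By Hölder's inequality, $\|\Gamma_J\|\le CJ^{1/p}$, with $p>1$ as in Section 3.3.

For $J\ge\sqrt\gamma$, the sum $\sum_{0\le\nu<J}U^{(\nu)}$ is thus the squared norm of a centered Gaussian vector whose covariance has norm at most $Cn^2J^{1/p}$. Its mean is at most $J\omega$. Let $\Omega_J$ be the event that fewer than half of the $\nu\in[0,J)$ are good. On $\Omega_J$ the sum exceeds $4J\omega$, so Gaussian concentration gives
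$$\mathbb P_\infty(\Omega_J)\le\exp\big(-J^{1-1/p}/(Cn^2)\big).$$

Put $G_\nu=\{T>\nu,\ \nu\text{ is good}\}$. On every path, including those with $T=\infty$,
$$T\le\sqrt\gamma+2\sum_{\nu\ge0}\mathbf 1_{G_\nu}+\sum_{J\ge\sqrt\gamma}J\,\mathbf 1_{\Omega_J}.$$
The last sum has expectation $o(1)$. Hence $\sum_\nu\mathbb P_\infty(G_\nu)\ge\gamma/3$ for $\gamma$ large.

On the other hand, $\sum_\nu\mathbb P_\infty(\nu<T\le\nu+n)\le n$. So there is a $\nu$ such that
$$\mathbb P_\infty(G_\nu)>0\qquad\text{and}\qquad\mathbb P_\infty(T\le\nu+n\mid G_\nu)\le4n/\gamma .$$
By Lemma 3.3, $T-\nu\ge\mathcal T((1-\varepsilon)b)$ with conditional probability tending to $1$. Also $\mathcal W(T)\ge\mathbb E_\nu[T-\nu\mid G_\nu]$. Theorem 1.2 and Fatou's lemma give $\liminf\mathcal W(T)/v\ge(1-\varepsilon)\mathbb E\theta$, for any choice of $T$ as a function of $\gamma$. Let $\varepsilon\to0$. ∎

### 3.5. Proof of Proposition 1.4

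The levels of the copies add up to less than $\alpha$. By Theorem 1.1(i), with probability at least $1-\alpha$, no copy raises an alarm inside the zone where it starts. We work on this event and argue by induction on $j$.

Suppose that $k_j<\widehat k_j\le k_j+C\log N$. Near $k_j$ the gaps between the $s_i$ are of order $N/\log N$. So the next copy is one of at most two deterministic copies. Each starts at $k_j+o(N)$ and has a level of order $(\log N)^{-4}$.

If $j<m$, apply Theorem 1.1(ii) to both, with $\nu=k_{j+1}-s_i$, so that $\log\nu\sim\log N$. Outside an event of probability $o(1)$,
$$k_{j+1}<\widehat k_{j+1}\le k_{j+1}+\mathcal T_{j+1}\big((1+\varepsilon)\log N\big)\le k_{j+1}+C\log N,$$
where the last inequality comes from Theorem 1.2. The first step is the same, with copy $0$. After the $m$-th alarm the active copy starts in the last zone, so it raises no further alarm. ∎
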